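# Chernoff Information in Grafting Chains of Gaussian Trees: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Wei, Wang and Yuan proved two facts about Gaussian trees linked by independent grafting operations: the optimal Chernoff parameter is $1/2$, and Chernoff information cannot decrease as operations accumulate. We derive both from one product formula. Once the variables of the unchanged core are fixed, each operation contributes one factor to $\int f_1^\lambda f_2^{1-\lambda}$. This factor is at most $1$ and is unchanged by $\lambda\mapsto1-\lambda$. The proof needs no matrix computation and no reduction to smaller trees. The formula also gives the exact Chernoff information for any number of independent operations. Finally, we give short proofs of the accompanying results on generalized eigenvalues and linear dimension reduction.

*Keywords:* Gaussian trees, Chernoff information, grafting operation, partial ordering, generalized eigenvalue

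## 1. Introduction

A Gaussian tree describes a Gaussian vector by one correlation for each edge of a tree. When samples may come from any of several such trees, the smallest pairwise Chernoff information $CI$ is the best exponent of the average error probability [4, 5]. It is therefore natural to ask how $CI$ responds to a change of topology.

### 1.1. Motivation and related works

Li, Wei, Wang and Yuan studied this question for *grafting*, which replaces an edge $ip$ by an edge $iq$ of the same weight so that the graph remains a tree. They treated one operation in [2] and chains of operations in [1, 3]. The main theorem of [1] consists of its Propositions 9 and 11, in the numbering of the arXiv version. It states that in a chain $T_1\leftrightarrow\dots\leftrightarrow T_{n+1}$ of independent operations, every pair of trees has optimal parameter $\lambda^*=1/2$, and

$$CI(T_b\|T_c)\le CI(T_a\|T_d)\qquad\text{whenever } a\le b\le c\le d. \tag{1}$$

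The only earlier proof we know is that of [1], repeated in [3]. It obtains $1/2$ from a cancellation among minors of a precision matrix. We show that the value comes from a symmetry of each separate operation.

The ingredients are known. The edge factorization of a tree density is classical [6]. Daskalakis and Pan [7] use a common factorization of two distributions to bound their Hellinger distance. The integral $\int f_1^\lambda f_2^{1-\lambda}$ is used in [2] to show that deleting a node cannot increase $CI$. That an involution exchanging two trees forces $\lambda^*=1/2$ is [1, Proposition 6], although [1] does not prove its theorem on chains this way. Our step is to apply such a symmetry to one branch at a time, with the rest of the variables fixed.

### 1.2. Contribution

The main contribution is a short proof of the theorem above, for any number of operations, all three types of operation in [1], and edge weights of either sign. It yields somewhat more: the whole function $\lambda\mapsto\int f_1^\lambda f_2^{1-\lambda}$ is symmetric, and it depends only on the set of operations in which the two trees differ.

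We also evaluate $CI$ in closed form, and show by example that the independence hypothesis matters. The results of [1] on eigenvalues, a single grafting and dimension reduction are reproved for completeness. We claim no novelty for those statements.

### 1.3. Comparison with former papers

- To obtain $\lambda^*=1/2$, [1] first shrinks the trees, using the block matrix identities of its Appendix B. Its Appendix F then verifies a trace identity for three patterns of precision matrices, with the minors written out for the first. Here two changes of variable replace all of this.
- To obtain (1), [1, Appendix G] makes a second reduction and invokes the node deletion inequality of [2]. Here (1) is read off from the formula that gives $\lambda^*=1/2$.
- No result of [1–3] is assumed.

### 1.4. Organization

Section 2 sets up the model. Section 3 deals with generalized eigenvalues and Section 4 with one grafting operation. Section 5 proves the main theorem, **using only Section 2 and Proposition 4**. Section 6 gives the closed form and the example, Section 7 treats dimension reduction, and Section 8 concludes. The appendices prove the secondary results.

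## 2. Formulation

Let $G=(V,E,W)$ be a tree on $N$ nodes with edge weights in $(-1,1)$. Weights $\pm1$ are excluded because, as in [1], covariance matrices must be invertible. The *Gaussian tree* on $G$ is $N(0,\Sigma)$, where $\Sigma_{vv}=1$ and $\Sigma_{uv}$ is the product of the weights on the path from $u$ to $v$.

Let $\varphi$ be the standard normal density, and put

$$\psi_w(x,y)=\psi_w(y,x)=\frac1{\sqrt{1-w^2}}\exp\frac{2wxy-w^2(x^2+y^2)}{2(1-w^2)}.$$

Then $y\mapsto\psi_w(x,y)\varphi(y)$ is the density of $N(wx,1-w^2)$. In particular,

$$\int\psi_w(x,y)\varphi(y)\,dy=1\qquad\text{for every }x. \tag{2}$$

**Proposition 1.** *The Gaussian tree on $G$ has density*

$$f_G(x)=\prod_{v\in V}\varphi(x_v)\prod_{uv\in E}\psi_{w_{uv}}(x_u,x_v).$$

*Proof.* Start from one standard normal variable and grow the tree leaf by leaf. When $v$ is attached to $u$ with weight $w$, set $x_v=wx_u+\sqrt{1-w^2}\,z_v$, with a new independent standard normal $z_v$. Then $x_v$ has variance $1$, and its covariance with each earlier variable is $w$ times that of $x_u$, as required. The step multiplies the density by $\psi_w(x_u,x_v)\varphi(x_v)$. ∎

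For the densities $f_1,f_2$ of $N(0,\Sigma_1)$ and $N(0,\Sigma_2)$, and for $0\le\lambda\le1$, define

$$Z(\lambda)=\int f_1^\lambda f_2^{1-\lambda},\qquad \pi_\lambda=\frac{f_1^\lambda f_2^{1-\lambda}}{Z(\lambda)}.$$

In [1], $\lambda^*$ is the point where the Kullback–Leibler divergences $D(\pi_\lambda\|f_1)$ and $D(\pi_\lambda\|f_2)$ agree, and $CI$ is their common value.

Let $L=\ln Z$. Then $L'$ and $L''$ are the mean and variance of $\ln(f_1/f_2)$ under $\pi_\lambda$. The two divergences are $-L-(1-\lambda)L'$ and $-L+\lambda L'$, so they agree exactly when $L'=0$. If $f_1\ne f_2$, then $L$ is strictly convex with $L(0)=L(1)=0$. Hence $\lambda^*$ is the unique minimizer of $Z$, and

$$CI=-\ln Z(\lambda^*)=-\min_{0\le\lambda\le1}\ln Z(\lambda). \tag{3}$$

If $f_1=f_2$, every $\lambda$ qualifies and we take $\lambda^*=1/2$.

## 3. Chernoff information and generalized eigenvalues

Let $\nu_1\ge\dots\ge\nu_N>0$ be the generalized eigenvalues of $(\Sigma_1,\Sigma_2)$, that is, the eigenvalues of $\Sigma_1\Sigma_2^{-1}$. The next two statements contain Propositions 2–5 of [1]. Both are proved in Appendix A.

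**Proposition 2.** *We have*

$$-\ln Z(\lambda)=\sum_j u_\lambda(\nu_j),\qquad u_\lambda(\nu)=\tfrac12\ln\big(\lambda+(1-\lambda)\nu\big)-\tfrac{1-\lambda}2\ln\nu. \tag{4}$$

*In particular, if $|\Sigma_1|=|\Sigma_2|$, then*

$$CI=\frac12\sum_j\ln\Big((1-\lambda^*)\sqrt{\nu_j}+\frac{\lambda^*}{\sqrt{\nu_j}}\Big),\qquad \sum_j\frac{1-\nu_j}{\lambda^*+(1-\lambda^*)\nu_j}=0.$$

An *adding operation* attaches a new leaf to the same node of two trees, with the same weight. A *division operation* replaces a common edge of weight $w_1w_2$, in both trees, by the same path of two edges with weights $w_1,w_2$.

**Proposition 3.** *Either operation appends one generalized eigenvalue equal to $1$. It leaves the other eigenvalues, $\lambda^*$ and $CI$ unchanged.*

## 4. One grafting operation

Suppose that an edge $ip$ of weight $w$ is replaced by $iq$. The nodes $i,p,q$ are the *anchors* of the operation. By Proposition 1, only one factor of the density changes. Its contribution to $f_1^\lambda f_2^{1-\lambda}$ is

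$$K_\lambda=\psi_w(x_i,x_p)^\lambda\,\psi_w(x_i,x_q)^{1-\lambda}.$$

The key observation is that averaging $K_\lambda$ over *either* side of the cut makes it symmetric in $\lambda$, whatever the values on the other side.

**Proposition 4.** *Let $h(\lambda)$ be the mean of $K_\lambda$ in one of the following situations.*

*(a) $x_p,x_q$ are fixed, and $x_i$ is standard normal.*

*(b) $x_i$ is fixed, and $x_p,x_q$ are jointly Gaussian, each standard normal.*

*Then $h(\lambda)=h(1-\lambda)$ and $0<h(\lambda)\le1=h(0)=h(1)$ for $0\le\lambda\le1$.*

*Proof.* In both situations, $\psi_w(x_i,x_p)$ and $\psi_w(x_i,x_q)$ have mean $1$ by (2). This gives $h(0)=h(1)=1$. It also gives the bounds, since the arithmetic–geometric mean inequality shows that

$$0<K_\lambda\le\lambda\psi_w(x_i,x_p)+(1-\lambda)\psi_w(x_i,x_q).$$

In (a), let $\gamma$ be the density of $N(0,1-w^2)$. Then

$$h(\lambda)=\int\gamma(y-wx_p)^\lambda\,\gamma(y-wx_q)^{1-\lambda}\,dy. \tag{5}$$

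As $\gamma$ is even, the reflection $y\mapsto w(x_p+x_q)-y$ turns this integral into $h(1-\lambda)$.

In (b), exchanging $x_p$ and $x_q$ preserves their joint law and turns $K_\lambda$ into $K_{1-\lambda}$. ∎

We also record the explicit values for one operation, first found in [2]. Let $r$ be the correlation of $x_p$ and $x_q$, and set

$$g=\frac{w^2}{1-w^2},\qquad s=\frac{1-r}2,\qquad \kappa=\tfrac12\ln(1+gs). \tag{6}$$

**Proposition 5.** *Two trees that differ by one grafting operation have $CI=\kappa$. Their generalized eigenvalues are $\nu$, $1/\nu$ and $N-2$ ones, where $\nu+1/\nu=2+4gs$.*

The proof is in Appendix B.

## 5. Trees connected by independent grafting operations

### 5.1. Independent operations

Independence is defined in [1] by means of a figure. We use the following formal version.

**Definition 1.** Grafting operations $1,\dots,n$, the $k$-th replacing $i_kp_k$ by $i_kq_k$, are *independent* if deleting the $n$ edges $i_kp_k$ splits the tree into a *core* $C$ and *branches* $B_1,\dots,B_n$ such that, for each $k$, either

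(a) $i_k\in B_k$ and $p_k,q_k\in C$, or

(b) $i_k\in C$ and $p_k,q_k\in B_k$.

This covers [1, Definition 1]. There the tree is arranged as a star, with an unchanged central subtree surrounded by subtrees called super leaves, and different operations act in disjoint super leaves. Let $B_k$ be the part separated from the center when operation $k$ cuts its edge. It lies in a super leaf of operation $k$, so it meets neither the branches nor the anchors of the other operations. The nodes outside all the $B_k$ form a subtree, which we take as $C$.

The first and third types in [1] move a subtree within one super leaf or between two, and they satisfy (a). The second type reattaches the rest of the tree at another node of a super leaf, and it satisfies (b).

For $S\subseteq\{1,\dots,n\}$, let $G_S$ be the tree obtained by performing the operations in $S$.

### 5.2. Symmetry and partial ordering

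**Proposition 6 (main theorem).** *For independent grafting operations, every pair $G_S,G_{S'}$ has $\lambda^*=1/2$. The value $CI(G_S\|G_{S'})$ depends only on the symmetric difference $\Delta=S\,\triangle\,S'$, and it does not decrease when $\Delta$ is enlarged. In particular, (1) holds for the chain $T_j=G_{\{1,\dots,j-1\}}$.*

*Proof.* By Proposition 1,

$$f_{G_S}(x)=f_C(x_C)\prod_{k=1}^n f_{B_k}(x_{B_k})\,\psi_{w_k}(x_{i_k},x_{v_k}),$$

where $v_k=q_k$ if $k\in S$, and $v_k=p_k$ otherwise.

Fix $x_C$ and integrate $f_{G_S}^\lambda f_{G_{S'}}^{1-\lambda}$ over the branches. They are disjoint, so the integral is $f_C(x_C)$ times one factor for each branch. With $x_C$ fixed and $x_{B_k}$ drawn from $f_{B_k}$, operation $k$ is in situation (a) or (b) of Proposition 4. Write $h_k(\lambda;x_C)$ for the corresponding mean.

If $k\notin\Delta$, the $k$-th factor is $h_k(0;x_C)$ or $h_k(1;x_C)$, and both equal $1$. If $k\in\Delta$, it is $h_k(\lambda;x_C)$ or $h_k(1-\lambda;x_C)$, and these are equal. Therefore

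$$\boxed{\,Z(\lambda)=\int f_C(x_C)\prod_{k\in\Delta}h_k(\lambda;x_C)\,dx_C\,.} \tag{7}$$

Each $h_k$ is unchanged by $\lambda\mapsto1-\lambda$, so the same is true of $Z$. Uniqueness of the minimizer gives $\lambda^*=1/2$, and so $CI=-\ln Z(1/2)$. Each $h_k$ lies in $(0,1]$, so enlarging $\Delta$ cannot increase $Z(1/2)$.

Finally, the pair $T_b,T_c$ has $\Delta=\{b,\dots,c-1\}$. This is contained in the set $\{a,\dots,d-1\}$ of the pair $T_a,T_d$, which proves (1). ∎

## 6. Exact Chernoff information in a grafting chain

Let $g_k,s_k,\kappa_k$ be the quantities (6) for operation $k$. They are the same in every $G_S$, because the path from $p_k$ to $q_k$ stays inside $C$ or inside $B_k$. By Propositions 5 and 6, the smallest pairwise Chernoff information is $\min_k\kappa_k$. This holds both in the chain and among all $2^n$ trees $G_S$.

### 6.1. A closed form

To each operation we attach a number $\theta_k\in[0,1)$ and a standard normal variable $\xi_k$ determined by the core:

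$$\text{(a)}\quad\theta_k=\frac{g_ks_k}{1+g_ks_k},\quad\xi_k=\frac{x_{p_k}-x_{q_k}}{2\sqrt{s_k}};\qquad\qquad\text{(b)}\quad\theta_k=w_k^2s_k,\quad\xi_k=x_{i_k}.$$

Let $\Gamma_\Delta$ be the matrix indexed by $\Delta$ with unit diagonal and off-diagonal entries $\sqrt{\theta_k\theta_l}\;\mathbb E[\xi_k\xi_l]$.

**Proposition 7.** *For independent operations and $\Delta=S\,\triangle\,S'\neq\emptyset$,*

$$\max_{k\in\Delta}\kappa_k\;\le\;CI(G_S\|G_{S'})=\sum_{k\in\Delta}\kappa_k+\tfrac12\ln|\Gamma_\Delta|\;\le\;\sum_{k\in\Delta}\kappa_k.$$

Appendix C proves this by evaluating (7).

### 6.2. A case without the partial ordering

For (1) to hold, it is not enough that each operation leaves the paths from $p_k$ to $q_k$ of the others intact. Take edges $12$ and $34$, both of weight $-1/2$. Join them by an edge of weight $1/\sqrt2$, namely $23$ in $T_1$, $13$ in $T_2$ and $14$ in $T_3$. Proposition 5 gives $CI(T_1\|T_2)=\frac12\ln\frac74$.

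The permutation $(12)(34)$ exchanges $T_1$ and $T_3$, so this pair has $\lambda^*=1/2$. By Proposition 1, both covariance matrices have determinant $9/32$. The average of their inverses has diagonal entries $11/6$, entries $2/3$ at the pairs $12,34$, entries $-1/\sqrt2$ at $23,14$, and zeros elsewhere. Its four eigenvalues $\frac{11}6\pm\frac23\pm\frac1{\sqrt2}$ have product $713/144$. Hence

$$CI(T_1\|T_3)=\tfrac12\ln\Big(\frac9{32}\cdot\frac{713}{144}\Big)=\tfrac12\ln\frac{713}{512}<CI(T_1\|T_2).$$

These operations move the two ends of one edge, with no central subtree between them, so they are not independent. The configuration appears to be CASE J of [1]. That case is absent from the list of independent cases in [1, Section 5.3], but a remark in [1, Section 6] extends the ordering to it. On this reading, the remark needs a restriction on the weights.

## 7. Dimension reduction

Suppose that only $Ax$ is observed, where $A$ is an $N_O\times N$ matrix and $N_O\le N$. Choose $P$ such that

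$$P\Sigma_2P^T=I,\qquad P\Sigma_1P^T=\Lambda=\operatorname{diag}(\nu_1,\dots,\nu_N). \tag{8}$$

One choice is $P=U^T\Sigma_2^{-1/2}$, where the orthogonal matrix $U$ diagonalizes $\Sigma_2^{-1/2}\Sigma_1\Sigma_2^{-1/2}$. Let $m$ be the number of $\nu_j$ greater than $1$. Let $A_k$ consist of the first $k$ and the last $N_O-k$ rows of $P$.

**Proposition 8** ([1, Proposition 14]). *The Chernoff information between the two laws of $Ax$ is maximized by some $A_k$ with $\max(0,N_O+m-N)\le k\le\min(m,N_O)$.*

The proof, in Appendix D, combines (4) with the Poincaré separation inequalities. Interlacing is also the idea in [1], and the same route is known for the Kullback–Leibler divergence (see [8, Section 3.2] and the work cited there).

## 8. Conclusion

With the core fixed, independent grafting operations act on disjoint sets of variables, and the Chernoff integral has one factor for each operation. The symmetry of these factors gives $\lambda^*=1/2$, their upper bound gives the partial ordering, and their explicit form gives the exact Chernoff information.

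## References

[1] B. Li, S. Wei, Y. Wang, J. Yuan, Chernoff information between Gaussian trees, *Information Sciences* (2018). arXiv:1712.09742.

[2] B. Li, S. Wei, Y. Wang, J. Yuan, Chernoff information of bottleneck Gaussian trees, in: *IEEE International Symposium on Information Theory*, 2016, pp. 970–974. arXiv:1601.06873.

[3] B. Li, S. Wei, Y. Wang, J. Yuan, Topological and algebraic properties of Chernoff information between Gaussian graphs, in: *56th Allerton Conference on Communication, Control, and Computing*, 2018, pp. 670–675. arXiv:1712.09741.

[4] H. Chernoff, A measure of asymptotic efficiency for tests of a hypothesis based on the sum of observations, *Annals of Mathematical Statistics* 23 (1952) 493–507.

[5] M. B. Westover, Asymptotic geometry of multiple hypothesis testing, *IEEE Transactions on Information Theory* 54 (2008) 3327–3329.

[6] C. K. Chow, C. N. Liu, Approximating discrete probability distributions with dependence trees, *IEEE Transactions on Information Theory* 14 (1968) 462–467.

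[7] C. Daskalakis, Q. Pan, Square Hellinger subadditivity for Bayesian networks and its applications to identity testing, arXiv:1612.03164 (2016).

[8] B. Chen, J. Kortje, Divergence maximizing linear projection for supervised dimension reduction, arXiv:2408.05827 (2024).

## Appendix A. Proof of Propositions 2 and 3

An invertible linear change of variables, applied under both hypotheses, preserves $Z$ and the generalized eigenvalues. After the change (8), $Z(\lambda)$ is a product of one-dimensional Gaussian integrals. The $j$-th of them equals

$$\nu_j^{(1-\lambda)/2}\big(\lambda+(1-\lambda)\nu_j\big)^{-1/2}.$$

This proves (4). If the determinants agree, then $\sum_j\ln\nu_j=0$, and the other two formulas of Proposition 2 are (3) and $L'(\lambda^*)=0$.

For Proposition 3 we compare conditional densities, as in [2]. Neither operation changes the path products between old nodes. So the conditional density of the new variable $y$, given the old vector $x$, is the ratio of the new density to the old one. By Proposition 1 this ratio is

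$$\varphi(y)\psi_w(x_i,y)\qquad\text{or}\qquad\varphi(y)\frac{\psi_{w_1}(x_p,y)\,\psi_{w_2}(y,x_q)}{\psi_{w_1w_2}(x_p,x_q)},$$

for a leaf added at $i$ or a division of $pq$ respectively. It is the same for both trees.

Being a Gaussian conditional law, it has the form $N(\alpha^Tx,\tau^2)$ with $\tau>0$. In the coordinates $\big(x,(y-\alpha^Tx)/\tau\big)$, the two covariance matrices are therefore $\operatorname{diag}(\Sigma_1,1)$ and $\operatorname{diag}(\Sigma_2,1)$. Thus one unit eigenvalue is appended. Since $u_\lambda(1)=0$, the function $Z$ is unchanged. ∎

## Appendix B. Proof of Proposition 5

Completing the square in (5) gives, in situation (a),

$$h(\lambda)=\exp\big(-\tfrac12\lambda(1-\lambda)\,g\,(x_p-x_q)^2\big). \tag{9}$$

Apply (7) with $n=1$, taking as core the side of the cut that contains $p$ and $q$. Since $x_p-x_q$ has variance $4s$,

$$Z(\lambda)^{-2}=1+4gs\,\lambda(1-\lambda).$$

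Hence $CI=\kappa$.

Setting $x=0$ in Proposition 1 shows that $|\Sigma|=\prod_{uv\in E}(1-w_{uv}^2)$. Grafting preserves this product, so $\prod_j\nu_j=1$. Then (4) gives the polynomial identity

$$\prod_j\big(\lambda+(1-\lambda)\nu_j\big)=1+4gs\,\lambda(1-\lambda).$$

The degree of the left side is the number of $\nu_j\ne1$. If $w=0$, there are none. Otherwise there are two, necessarily $\nu$ and $1/\nu$, and comparing leading coefficients gives $\nu+1/\nu-2=4gs$. ∎

## Appendix C. Proof of Proposition 7

We first show that in both situations, with the index $k$ omitted,

$$h(1/2)=\frac{e^{-\kappa}}{\sqrt{1-\theta}}\exp\Big(-\frac{\theta\,\xi^2}{2(1-\theta)}\Big). \tag{10}$$

In (a) this is (9). In (b), the variables $y_\pm=(x_p\pm x_q)/2$ are independent, with variances $1-s$ and $s$, and

$$K_{1/2}=\psi_w(x_i,y_+)\,e^{-gy_-^2/2}.$$

The second factor has mean $e^{-\kappa}$. The mean of the first, multiplied by $\varphi(x_i)$, is the density at $x_i$ of $wy_++\sqrt{1-w^2}\,z$, where $z$ is an independent standard normal. This variable has law $N(0,1-\theta)$, and (10) follows.

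Now let $R$ be the covariance matrix of $(\xi_k)_{k\in\Delta}$, and let $\Theta=\operatorname{diag}(\theta_k)_{k\in\Delta}$. For $\eta\sim N(0,H)$, with $H$ possibly singular, diagonalizing $H$ gives $\mathbb E\,e^{-\|\eta\|^2/2}=|I+H|^{-1/2}$. Insert (10) into (7) and take $\eta_k=\xi_k\sqrt{\theta_k/(1-\theta_k)}$. This yields

$$Z(1/2)=e^{-\sum_{k\in\Delta}\kappa_k}\,\big|I-\Theta+\Theta^{1/2}R\,\Theta^{1/2}\big|^{-1/2}.$$

The matrix on the right is $\Gamma_\Delta$, which proves the equality. It is positive definite and its eigenvalues have mean $1$, so $|\Gamma_\Delta|\le1$. This is the upper bound. The lower bound follows from Proposition 6, applied to $\{k\}\subseteq\Delta$. ∎

## Appendix D. Proof of Proposition 8

Let $A\neq0$ have rank $\rho$, and let the rows of the $\rho\times N$ matrix $Q$ be an orthonormal basis of the row space of $AP^{-1}$. Observing $Ax$ is equivalent to observing $QPx$, whose two covariance matrices are $Q\Lambda Q^T$ and $I$. The eigenvalues $\mu_1\ge\dots\ge\mu_\rho$ of $Q\Lambda Q^T$ satisfy the Poincaré inequalities

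$$\nu_j\ge\mu_j\ge\nu_{N-\rho+j}.$$

To see this, apply $Q^T$ to the span of the first $j$ eigenvectors of $Q\Lambda Q^T$. The image has dimension $j$, so it contains a unit vector $y$ with $y_1=\dots=y_{j-1}=0$. Then $\mu_j\le y^T\Lambda y\le\nu_j$. The same argument for $-\Lambda$ gives the other inequality.

Next, $u_\lambda(1)=0$ and

$$u_\lambda'(\nu)=\frac{\lambda(1-\lambda)(\nu-1)}{2\nu\,(\lambda+(1-\lambda)\nu)}.$$

So $u_\lambda$ is nonnegative, and it does not decrease as $\nu$ moves away from $1$ in either direction.

Replace each $\mu_j>1$ by $\nu_j$, and each $\mu_j\le1$ by $\nu_{N-\rho+j}$. For every $\lambda$, the sum in (4) does not decrease. The selected eigenvalues form an initial segment of $\nu_1,\dots,\nu_m$ and a final segment of $\nu_{m+1},\dots,\nu_N$. If $\rho<N_O$, extend these segments until they have $N_O$ terms in total, which adds nonnegative terms.

The resulting sum is $-\ln Z(\lambda)$ for some $A_k$ in the stated range, and $k$ does not depend on $\lambda$. By (3), this $A_k$ is at least as good as $A$. The best of the finitely many $A_k$ is therefore optimal. ∎
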